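# The P Linear Complementarity Problem over Spectrahedral Cones is PromiseUEOPL-Complete

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Interior point algorithms solve the linear complementarity problem (LCP) with a $P_*(\kappa)$ matrix in time polynomial in $\kappa$ and the input length [12]. Since $\kappa$ may be exponential, this does not give a polynomial algorithm, even for $P$ matrices. E.-Nagy and Végh [6] replaced $\kappa$ by its best value under rescaling. Ma, Végh and Vladu [15] lowered the dependence to $\sqrt{1+\kappa}$ and raised the hope of $\log(1+\kappa)$. In the opposite direction, Fearnley, Gordon, Mehta and Savani [8] placed the $P$ LCP in the class UEOPL and conjectured that it is hard for this class.

Yoshise [16] closes her note on homogeneous models by asking for $P_0$ and $P_*$ classes over cones, and for algorithms that solve them. Several $P$-type classes are available for symmetric and homogeneous cones [5, 10, 13, 14]. In this article we consider spectrahedral cones, that is, cones given by a linear matrix inequality, and determine the complexity of the $P$ LCP over them. We obtain the following results.

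(a) The Newton matrices of the logarithmic barrier define classes $P\subset P_*\subset P_0$, which are the classical ones on the orthant. A problem in the class $P$ has a unique solution and a unique central trajectory for every constant term.

(b) Approximating this solution is PromiseUEOPL-complete. Here the cone is part of the input, and the accuracy and a bound on the inverse Newton matrices are given in binary.

(c) Consequently, if one-way permutations and indistinguishability obfuscation exist, no algorithm for $P_*(\kappa)$ LCPs over spectrahedral cones is polynomial in the input length and $\log(1+\kappa)$.

(d) An intermediate step shows hardness for explicit cubic $P_*(2^{-N})$ maps on the cube $[-1,1]^N$.

We know of no earlier hardness theorem for LCPs that are uniquely solvable for every constant term. Our theorem does not cover the orthant, so the conjecture of [8] remains open.

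Several ingredients are borrowed. The recursion in Section 3.1 is a continuous form of the pebbling arguments of [2, 3, 8]. Scaling by widely separated weights goes back to Fisher and Fuller [9], and the degree reduction uses the identity of Bass, Connell and Wright [1]. Computations are encoded in terms of very small weight also in [7].

## 2 Complementarity problems

Let $\mathcal A$ be an injective linear map from $\Re^n$ to the symmetric matrices of order $\nu$, with $\mathcal A(w^0)\succ0$ for some $w^0$. Put $K:=\{w:\mathcal A(w)\succeq0\}$, and let $K^*$ be the dual cone. We study

$$\text{(LCP)}\quad\text{Find } w\in K\quad\text{s.t. } Mw+q\in K^*,\ \ w^T(Mw+q)=0 .$$

On $\operatorname{int}K$ let $\Phi(w):=-\log\det\mathcal A(w)$ and $H(w):=\nabla^2\Phi(w)\succ0$. Then $\mu H(w)=H(w/\sqrt\mu)$ for $\mu>0$, and

$$-\nabla\Phi(w)^Tw'=\operatorname{tr}\big(\mathcal A(w)^{-1}\mathcal A(w')\big).\tag{1}$$

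In particular $-\nabla\Phi(w)\in K^*$ and $-\nabla\Phi(w)^Tw=\nu$. Also $\|\nabla\Phi(w)\|_2\to\infty$ as $w$ tends to a boundary point.

**Definition 2.1** *With respect to $\mathcal A$, the matrix $M$ is said to be*

(i) *$P_0$ if $M+H(w)$ is nonsingular for all $w\in\operatorname{int}K$;*

(ii) *$P_*(\kappa)$ if, for all $w\in\operatorname{int}K$,*
$$\|H(w)^{1/2}(M+H(w))^{-1}H(w)^{1/2}\|_2\le\frac{1+2\kappa}{\sqrt{1+4\kappa}};$$

(iii) *$P(\beta)$ if $\|(M+H(w))^{-1}\|_2\le\beta$ for all $w\in\operatorname{int}K$, and $P$ if this holds for some $\beta$.*

For $\mathcal A(w)=\operatorname{diag}w$, the Hessians are all the positive diagonal matrices. Then (i) is the usual class $P_0$ [12], and (ii) is the usual class $P_*(\kappa)$, with the same $\kappa$ [15, Theorem 1.1].

Condition (iii) then describes the $P$ matrices. Indeed, the inequality $\max_i d_i(Md)_i\ge c\|d\|_2^2$ survives the addition of a positive diagonal matrix. Conversely, if a principal minor vanishes, the inverses become unbounded as the diagonal tends to $0$ on its indices and to $\infty$ elsewhere.

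**Lemma 2.2** *Let $M$ be $P(\beta)$, and put $G_\mu(w):=Mw+\mu\nabla\Phi(w)$ for $\mu>0$.*

(i) *$G_\mu$ is a diffeomorphism from $\operatorname{int}K$ onto $\Re^n$, and its inverse is $\beta$-Lipschitz.*

(ii) *For every $q$, (LCP) has a unique solution $w^*$. For all $w\in\operatorname{int}K$,*
$$\|w-w^*\|_2\le\beta\|G_\mu(w)+q\|_2+(1+\beta\|M-I\|_2)\sqrt{\nu\mu}.$$

(iii) *$M$ is $P_*(\kappa)$ with $\kappa=(1+\beta\|M\|_2)^2$.*

*Proof.* (i) The inverse Jacobian has norm at most $\beta$. A lift of a line segment therefore has bounded speed, and it cannot approach the boundary, where $\|G_\mu\|_2\to\infty$. So all segments lift, and $G_\mu$ is a covering of $\Re^n$, hence a diffeomorphism.

(ii) By (i), the points $w_\mu:=G_\mu^{-1}(-q)$ satisfy $\|w_\mu-w^0\|_2\le\beta\|G_\mu(w^0)+q\|_2$. They have a limit point as $\mu\to0$, which solves (LCP) by (1).

Let $w^*$ be any solution and $s^*:=Mw^*+q$. Applying (i) to the identity matrix, choose $\hat w$ with $\hat w-\hat s=w^*-s^*$, where $\hat s:=-\mu\nabla\Phi(\hat w)$. Then
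$$\|\hat w-w^*\|_2^2=(\hat w-w^*)^T(\hat s-s^*)\le\hat w^T\hat s=\nu\mu,$$
and $G_\mu(\hat w)+q=(M-I)(\hat w-w^*)$. The estimate now follows from (i). Taking $w=w_\mu$ and $\mu\to0$ gives uniqueness.

(iii) Write $H=H(w)$ and $k=\beta\|M\|_2$. If $(M^T+H)d=r$, then
$$d^THd=d^Tr-d^TMd\le\beta(1+k)\|r\|_2^2 .$$
By transposition, $\|(M+H)^{-1}H^{1/2}\|_2^2\le\beta(1+k)$. If now $(M+H)d=H^{1/2}y$ with $\|y\|_2=1$, the number $X:=\|H^{1/2}d\|_2$ satisfies $X^2\le X+k(1+k)$. Hence $X\le1+k=\sqrt\kappa\le(1+2\kappa)/\sqrt{1+4\kappa}$. ∎

We compare (LCP) with the following problem.

> **(LINE)** Boolean circuits describe a set of nodes in $\{0,1\}^m$, a successor map, and a potential with values in $\{0,\dots,2^h-1\}$. It is promised that the nodes form a single path, which starts at a given node $v_0$ of potential $0$, and along which the potential strictly increases. Find the last node.

This is the promise version of Unique Forward EOPL, and it is complete for PromiseUEOPL ([8]; see also [4, Section 2]). It contains the Sink-of-Verifiable-Line problem. Hence it has no polynomial algorithm if one-way permutations and indistinguishability obfuscation for all polynomial-size circuits exist (see [3, 11]).

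Let $v_t$ be the last node of potential at most $t$. From an instance of (LINE) we obtain a circuit $\mathrm{Ver}(v,t)$ that tests whether $v=v_t$, and a circuit with $\mathrm{Next}(v_t,t)=v_{t+1}$. The task is to find $v_{2^h-1}$.

## 3 A new homogeneous model

Fix an instance of (LINE) of size $s$. We turn it into a map with a triangular structure, then into a cubic map, and finally into a cone. From now on $\|\cdot\|$ is the maximum norm, and $\Delta$ denotes the difference of a quantity at two points.

A constant is *moderate* if it lies between $2^{-\mathrm{poly}(s)}$ and $2^{\mathrm{poly}(s)}$. Every moderate parameter below can be taken to be a rational number computable in polynomial time.

An *arithmetic circuit* is a sequence of gates, each applying a function of one variable to an affine form in the inputs and the earlier gates. Its outputs are affine forms of the same kind.

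**Lemma 3.1** *Consider a circuit with $n_0$ inputs, $J$ gates, and coefficients of modulus at most $A\ge2$. Suppose that, for inputs in a set $X$, the first two derivatives of each gate function are bounded by $A$ within distance $1$ of the arguments that occur. Then there is $A'=(A(n_0+J))^{O(J)}$ with the following properties.*

(i) *The gate values and outputs have first derivatives bounded by $A'$ on $X$.*

(ii) *Suppose that each gate function is changed, on that neighborhood, by at most $\eta\le1/A'$ in value and first derivative. Then the gate values, the outputs and their first derivatives change by at most $A'\eta$ on $X$.*

*Proof.* If the argument of a gate changes by $e\le1$, the value and the derivative of its function change by at most $\eta+Ae$. Apply the chain rule and induction on the gates. ∎

### 3.1 A map with a triangular structure

Let $L\ge4$ be a power of two, to be fixed later. Until then, call a constant *tame* if its logarithm has modulus at most $\mathrm{poly}(s,\log L)$.

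Put $\psi(t):=1/(1+t^L)$. Using a fixed smooth partition of unity, choose $\chi:\Re\to[0,1]$ equal to $1$ for $|t|\le1/2$, to $\psi$ for $2/3\le|t|\le3/2$, and to $0$ for $|t|\ge2$. Its first two derivatives are $O(L^2)$, and

$$|\chi-\psi|+|\chi'-\psi'|=O\big(L(2/3)^L\big).\tag{2}$$

For $z\in\Re^m$ let $\chi_l(z):=\prod_i\chi(4^lz_i)$. These cutoffs are nested:

$$\chi_{l+1}(z)\ne0\ \Longrightarrow\ \chi_l(z)=1.\tag{3}$$

Extend Ver and Next to inputs in $[0,1]$ by reading AND as a product and NOT as $1-a$. Let $b(z)_i:=\chi(4(z_i-1))$, so that $b(z)=v$ whenever $v$ is Boolean and $\|z-v\|\le1/8$. For $l\ge2$ put
$$p_l(z,t):=\mathrm{Ver}(b(z),t)\prod_i\big(\chi(4^lz_i)+\chi(4^l(z_i-1))\big).$$
If the digits of $t$ are Boolean, then $p_l(z,t)=\chi_l(z-v_t)$.

The variable is $x=(x_1,\dots,x_h)\in\Re^{n_0}$, where $x_k\in\Re^m$ and $n_0=mh$. For $k=h,\dots,1$ define the digit strings
$$t_k:=(e_h,\dots,e_{k+1},1,0,\dots,0),\qquad t_k^-:=(e_h,\dots,e_{k+1},0,1,\dots,1),$$
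and the numbers
$$p_{k,l}:=p_l(x_k,t_k),\qquad e_k:=p_{k,h+2},\qquad \theta_k:=\prod_{i>k}\big(p_{i,h+2+k}+1-p_{i,h+2-k}\big).$$
The block $x_k$ is meant to hold $v_{t_k}$, and $e_k$ records whether it does. The factor $\theta_k$ vanishes while one of the records $e_i$, $i>k$, is undecided.

Next we define a guess $\hat v_k$ for $v_{t_k}$:
$$\hat v_1:=\mathrm{Next}\Big(\sum_{i>1}e_i\prod_{1<j<i}(1-e_j)\,b(x_i)+\prod_{j>1}(1-e_j)\,v_0,\ t_1^-\Big),$$
$$\hat v_k:=p_{k,2}\,b(x_k)+(1-p_{k,2})\,\mathrm{Next}(b(x_1),t_k^-)\qquad(k\ge2).$$
Finally, for $k=1,\dots,h$, let
$$g_k:=\prod_{j<k}\chi_{2h+2+k}(R_j),\qquad R_k:=x_k-g_k\theta_k\hat v_k .$$

All products have factors in $[0,1]$, and $4ab=(a+b)^2-(a-b)^2$. Thus $R=(R_1,\dots,R_h)$ is computed by $\mathrm{poly}(s)$ gates, each of which applies $\chi$ or squares a number in $[-2,2]$.

**Lemma 3.2** (i) *$R$ has a Boolean zero whose first block is $v_{2^h-1}$.*

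(ii) *There is a tame $\Lambda\ge1$ such that, for any two points, there are vectors $d_k$ with*
$$\|\Delta x_k-d_k\|\le\Lambda\max_{i>k}\|\Delta x_i\|,\qquad\|\Delta R_k-d_k\|\le\Lambda\max_{j<k}\|\Delta R_j\|.$$

*Proof.* Suppose $\theta_k\ne0$. By (3) and descending induction on $i>k$, one of two cases holds for each such $i$:

- $p_{i,l}=1$ for all $l<h+2+k$;
- $p_{i,l}=0$ for all $l>h+2-k$.

Hence $e_i$ is Boolean, and the factor with index $i$ in $\theta_j$ equals $1$ for every $j<k$.

We claim that $g_k\theta_k\ne0$ implies $\hat v_k=v_{t_k}$, and argue by induction on $k$. For $k=1$, the first argument of Next is $v_{t_i}$ for the least $i>1$ with $e_i=1$, or $v_0$ if there is no such $i$. In both cases it is $v_{t_1^-}$, as required.

Let $k\ge2$. If $p_{k,2}\ne0$, then $b(x_k)=v_{t_k}$. It remains to show that $b(x_1)=v_{t_k^-}$ when $p_{k,2}\ne1$. In that case $p_{k,l}=0$ for $l\ge3$, so $e_k=0$ and the factor with index $k$ in each $\theta_j$, $j<k$, equals $1$. Moreover, $g_k\ne0$ and (3) give $g_j=1$ and $\chi_l(R_j)=1$ for $j<k$ and $l\le2h+2$.

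Now descend through $j=k-1,\dots,1$. At each step $\theta_j=1$, so the induction hypothesis gives $R_j=x_j-v_{t_j}$. Therefore $p_{j,l}=1$ for $l\le2h+2$. This gives $e_j=1$ and makes the factors with index $j$ equal to $1$. At the end, $t_1=t_k^-$ and $b(x_1)=v_{t_1}$. The claim follows.

Put $c_k:=\theta_kv_{t_k}$, read as $0$ where $\theta_k=0$. We have shown that
$$R_k=x_k-g_k(R_1,\dots,R_{k-1})\,c_k(x_{k+1},\dots,x_h).$$
Taking $x_k=v_{2^h-2^{k-1}}$ for all $k$ gives (i).

The functions $g_k$ and $\theta_k$ have a tame Lipschitz constant $\Lambda$ in the arguments shown. So does $c_k$, since $t_k$ is locally constant where $\theta_k\ne0$. Evaluate $g_k$ at the second point and $c_k$ at the first. Then
$$d_k:=\Delta x_k-g_k\,\Delta c_k=\Delta R_k+(\Delta g_k)\,c_k$$
satisfies (ii). ∎

### 3.2 A cubic $P_*$ map

Call a pair of vectors $(u,v)$ *$\sigma$-diagonal* if there are a vector $d$ and a diagonal matrix $E\succeq I$ with
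$$\|u-d\|\le\sigma\|u\|,\qquad\|v-Ed\|\le\sigma\|v\|.$$
If $\sigma\le1/10$, this implies $\|v\|\ge\|u\|/2$.

For such $\sigma$ the notion is also stable, in the following sense. If $\lambda\ge0$ and $\|e\|\le\sigma(1+\lambda)\|u\|$, then

$$(u,\ v+\lambda u+e)\ \text{ is } 5\sigma\text{-diagonal}.\tag{4}$$

Indeed, $\|Ed\|$ and $(1+\lambda)\|d\|$ are at most $\|(E+\lambda I)d\|$. So the new vector differs from $(E+\lambda I)d$ by at most $\frac{3\sigma}{1-\sigma}\|(E+\lambda I)d\|$, which gives (4).

A generic change of basis turns this property into the $P_*$ inequality. Let $C$ be the Hilbert matrix of order $N$. All minors of $C$ are nonzero by Cauchy's formula, and hence so are those of $C^{-1}$. By Cramer's rule there is $\gamma=2^{-\mathrm{poly}(N)}\le1$ such that $\|C'x\|\ge\gamma\|x\|$ for every square submatrix $C'$ of $C$ or $C^{-1}$. In particular $\|C\|,\|C^{-1}\|\le1/\gamma$. Put
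$$c_N:=\frac{\gamma^4}{32N},\qquad\sigma_N:=\frac{2^{-N}c_N}{N}.$$

**Lemma 3.3** *Let $(u,v)$ be $\sigma_N$-diagonal in $\Re^N$, and put $a:=C^{-1}u$ and $b:=Cv$. Then*
$$\max_ia_ib_i\ge c_N\|u\|\|v\|,\qquad a^Tb\ge-2^{-N}c_N\|u\|\|v\|.$$

*Proof.* We may assume $u\ne0$. Scale $u$ and $v$ to norm $1$. Since $d_i$ and $(Ed)_i$ have the same sign, $u_iv_i<0$ forces $\min(|u_i|,|v_i|)\le\sigma_N$. Thus $u_iv_i\ge-\sigma_N$ for all $i$, and $a^Tb=u^Tv$ gives the second inequality.

If $|u_i|$ and $|v_i|$ both exceed $\gamma^2/4$ for some $i$, then $a^Tb\ge\gamma^4/16-N\sigma_N\ge Nc_N$, and we are done.

Otherwise let $S:=\{i:|u_i|>\gamma^2/4\}$. The restrictions $u_S$ and $v_{S^c}$ have norm $1$, and differ from $u$ and $v$ by at most $\gamma^2/4$. Fewer than $|S|$ entries of $C^{-1}u_S$, and fewer than $N-|S|$ entries of $Cv_{S^c}$, have modulus below $\gamma$. So for some $i$ we have $|a_i|,|b_i|\ge3\gamma/4$. If $a_ib_i>0$ we are done. If not, the other products sum to at least $\gamma^2/2-N\sigma_N\ge Nc_N$. ∎

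**Lemma 3.4** *In polynomial time one can compute a polynomial map $f:\Re^N\to\Re^N$ of degree at most three, and moderate constants $c,\varepsilon_1$, with the following properties.*

(i) *For any two points of $[-1,1]^N$,*
$$\max_i\Delta x_i\Delta f_i\ge c\|\Delta x\|^2,\qquad\Delta x^T\Delta f\ge-2^{-N}\max_i\Delta x_i\Delta f_i .$$

(ii) *There is $x^\natural\in[-1,1]^N$ with $\|f(x^\natural)\|\le c\varepsilon_1$, such that $v_{2^h-1}$ can be computed in polynomial time from any point within $3\varepsilon_1$ of $x^\natural$.*

*Proof.* **Step 1: scaling.** Replace $\chi$ by $\psi$ in the circuit for $R$, and call the result $\tilde R$. By repeated squaring, $\tilde R$ has a circuit with $J=\mathrm{poly}(s)\log L$ gates of the two types $a^2$ and $1/(1+a^2)$. Set
$$N:=n_0+J(2+3n_0),\qquad\sigma:=\sigma_N/7 .$$
Let $T$ multiply the $k$-th block by $(\Lambda/\sigma)^{h-k}$, and put
$$F(\xi):=TR(T\xi),\qquad\tilde F(\xi):=T\tilde R(T\xi).$$
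By Lemma 3.2(ii), every pair $(\Delta\xi,\Delta F)$ is $\sigma$-diagonal, with vector $T^{-1}d$ and matrix $E=T^2$. Define
$$c:=\gamma c_N/2,\qquad\varepsilon_1:=\gamma^2/(8\|T\|),\qquad\eta:=\min\{\sigma,\gamma c\varepsilon_1\}.$$

All these constants are tame, whereas the error in (2) is exponentially small in $L$. By Lemma 3.1 we can therefore fix $L=\mathrm{poly}(s)$ so that $\tilde F-F$ has norm and Lipschitz constant at most $\eta/2$. Tame constants are now moderate. On the box $X:=\{\|\xi\|\le\gamma^{-2}\}$, all arguments in the circuit for $\tilde F$ have a moderate bound.

**Step 2: gates as equations.** Introduce a variable $y_j$ for each gate of $\tilde F$. Its argument $a_j$ is affine in $(\xi,y_1,\dots,y_{j-1})$, and the output is an affine map $\ell(\xi,y)$. For $0<\delta\le1$ define
$$r_j:=y_j+y_jQ_j-P_j,\qquad Q_j:=\omega_ja_j^2+\delta y_j^2,$$
where $(\omega_j,P_j)$ is $(\delta,a_j^2)$ for the first type of gate and $(1,1)$ for the second.

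For all real $a_j$ and $r_j$ this equation determines $y_j$ uniquely, and

$$0<\frac{\partial y_j}{\partial r_j}\le1,\qquad\Big|\frac{\partial y_j}{\partial a_j}\Big|=\frac{|dP_j/da_j-2\omega_ja_jy_j|}{1+\omega_ja_j^2+3\delta y_j^2}\le\frac2{\sqrt\delta}.\tag{5}$$

Let $F_r(\xi)$ be the resulting value of $\ell$. If $|r_j|\le\delta$ and $a_j$ has a moderate bound, then $y_j$ and $\partial y_j/\partial a_j$ differ from those of the original gate by at most a moderate multiple of $\delta$. By Lemma 3.1, we can fix a moderate $\delta$ such that $F_r-F$ has norm and Lipschitz constant at most $\eta$ on $X$ whenever $\|r\|\le\delta$.

For arbitrary $r$, (5) shows that $F_r(\xi)$ has a moderate Lipschitz constant in $(\xi,r)$. Hence there is a moderate $B$ such that, on $X$ and for every fixed $r$,
$$\|\Delta F_r-\Delta F\|\le\sigma(1+B\|r\|_2^2)\|\Delta\xi\|.$$
By (4), for every fixed $r$, the increments of

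$$\xi\mapsto F_r(\xi)+B\|r\|_2^2\,\xi\tag{6}$$

form $5\sigma$-diagonal pairs with $\Delta\xi$. Thus errors in the gates cannot destroy the structure.

**Step 3: degree three.** Add variables $\hat Q_j,\alpha_{ij},\pi_{ij},\alpha'_{ij}$ for $i\le n_0$ and $j\le J$. For variables $x$ and $\alpha$ write
$$[x,\alpha]_j:=(y_j-P_j)x+\alpha Q_j+\hat Q_jy_jx-\alpha\hat Q_j .$$
This polynomial is cubic, and it equals $r_jx-(\alpha-y_jx)(\hat Q_j-Q_j)$.

Let $\zeta$ list the variables $y,\hat Q,\alpha,\pi,\alpha'$ in this order. Let $\rho$ list their residuals
$$r_j,\qquad\hat Q_j-Q_j,\qquad\alpha_{ij}-y_j\xi_i,\qquad\pi_{ij}-[\xi_i,\alpha_{ij}]_j,\qquad\alpha'_{ij}-y_j\pi_{ij}.$$
Define the cubic map $U$ by $U_i:=\ell_i+B\sum_j[\pi_{ij},\alpha'_{ij}]_j$. Substitution gives

$$U=F_r(\xi)+B\|r\|_2^2\,\xi+U_0(\rho),\tag{7}$$

where $U_0$ is a polynomial in the residuals alone.

Use the coordinates $z:=(\xi,D^{-1}\zeta)$ on the box $\|z\|\le\gamma^{-2}$, with a diagonal matrix $D\succeq I$, and put $\Psi(z):=(U,W\rho)$ with $W\ge1$. We choose $D$ and $W$ so that every pair $(\Delta z,\Delta\Psi)$ is $7\sigma$-diagonal.

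Each $\zeta_k$ is a function of $\xi$, of earlier variables, and of $\rho_k$, with slope in $(0,1]$ with respect to $\rho_k$. Hence $\Delta\zeta_k$ is the sum of two terms:

- a multiple of $\Delta\rho_k$ by a factor in $(0,1]$;
- a term bounded by a Lipschitz constant times the increments of $\xi$ and the earlier variables.

Choose $D_k$ so large that the second term is at most $\sigma D_k\|\Delta z\|$. For the $y_j$, the Lipschitz constants are global by (5), so a geometric sequence of $D_k$ will do. The other variables form four groups, each depending only on earlier groups through polynomials of degree at most three. So all $D_k$ can be moderate.

Let $T\xi^\natural$ be the zero in Lemma 3.2(i), and let $z^\natural$ be the point with $\xi=\xi^\natural$ and $\rho=0$. We take the $D_k$ large enough that also $\|z^\natural\|\le1$.

On the relevant range, the right side of (7) has a moderate Lipschitz constant in $\rho$. Let $W$ exceed this constant divided by $\sigma$. Then $\Delta U$ differs from an increment of (6) by at most $\sigma\|\Delta\Psi\|$. Combining the blocks, $(\Delta z,\Delta\Psi)$ is $7\sigma$-diagonal, and $7\sigma=\sigma_N$.

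**Step 4: change of basis.** Put $f(x):=C\,\Psi(\gamma^{-1}Cx)$. The point $z=\gamma^{-1}Cx$ lies in the box of Step 3 when $\|x\|\le1$, and $\|\Delta z\|\ge\|\Delta x\|$. So Lemma 3.3 gives (i).

For (ii), take $x^\natural:=\gamma C^{-1}z^\natural$. Since $\Psi(z^\natural)=(F_0(\xi^\natural),0)$, we have $\|f(x^\natural)\|\le\eta/\gamma\le c\varepsilon_1$. If $\|x-x^\natural\|\le3\varepsilon_1$, then $\|T\xi-T\xi^\natural\|\le3/8$, and rounding the first block gives $v_{2^h-1}$. ∎

### 3.3 The cone

We now move $f$ into the curvature of a convex set. Write
$$f(x)=f(0)+B_1(x)B_2(x)x,$$
where $B_1$ and $B_2$ are affine matrix functions and $B_2(x)x=(x,x\otimes x)$.

Let $a>0$ be a small moderate parameter. In this subsection $z=(x,p)\in[-1,1]^{2N}$, and the constants in $O(\cdot)$ are moderate and independent of $a$. Define
$$\Gamma(x):=\begin{pmatrix}aB_2(x)^T\\a^3B_1(x)\end{pmatrix},\qquad g(z):=\tfrac12z^T(I-\Gamma\Gamma^T)^{-1}z+a^4p^Tf(0).$$
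The identity $(I-\Gamma\Gamma^T)^{-1}=I+\Gamma(I-\Gamma^T\Gamma)^{-1}\Gamma^T$ gives

$$\nabla_xg=x+O(a^2),\qquad\nabla_pg=p+a^4f(x)+O(a^6).\tag{8}$$

The error bounds also hold for the first derivatives of the error terms.

By Schur complements, the compact set
$$\mathcal C:=\{u=(t,z):\ \|z\|\le1,\ g(z)\le t\le a^{-4}\}$$
is described by the linear matrix inequalities
$$1\pm z_i\ge0,\qquad a^{-4}-t\ge0,\qquad\begin{pmatrix}2(t-a^4p^Tf(0))&z^T&0\\z&I&\Gamma(x)\\0&\Gamma(x)^T&I\end{pmatrix}\succeq0 .$$

Arrange them in one block diagonal matrix, and multiply its constant terms by a new variable $\tau$. This defines an injective linear map $\mathcal A(\tau,t,z)$ with $\mathcal A(1,1,0)\succ0$. Its cone is $K=\{\tau(1,u):\tau\ge0,\ u\in\mathcal C\}$. The homogeneous model is (LCP) over $K$ with
$$M_0:=\begin{pmatrix}I&-a^{-6}I\\0&I\end{pmatrix},\qquad M_1:=\operatorname{diag}(a^7,M_0),$$
$$M:=\operatorname{diag}(W_0,M_1),\qquad q:=(-W_0,1,0).$$

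**Lemma 3.5** *There are moderate $a$, $W_0$ and $\beta$ such that*

(i) *$M$ is $P(\beta)$, and*

(ii) *the solution of (LCP) has the form $\tau(1,t,x,p)$ with $1/2\le\tau\le2$ and $\|x-x^\natural\|\le2\varepsilon_1$.*

*Proof.* (i) Up to a constant, the barrier on the slice $\tau=1$ is
$$\phi(u)=-\log(t-g)-\log(a^{-4}-t)-\sum_i\log(1-z_i^2)+\phi_0(x),$$
where $\phi_0:=-\log\det(I-\Gamma\Gamma^T)$ has Hessian $O(a^2)$. We first bound $(M_1+\mu\nabla^2\phi(u))^{-1}$ uniformly in $\mu>0$ and $u\in\operatorname{int}\mathcal C$. Put
$$\lambda:=\frac\mu{t-g},\qquad h_1:=\frac\mu{(t-g)^2},\qquad h_2:=\frac\mu{(a^{-4}-t)^2}.$$

Consider the system $(M_1+\mu\nabla^2\phi)(d_t,d)=r$. Its first row is
$$(a^7+h_1+h_2)d_t=r_t+h_1\nabla g^Td .$$
Eliminating $d_t$ leaves

$$\big(M_0+\lambda\nabla^2g+D_0+\mu\nabla^2\phi_0+h_0\nabla g\nabla g^T\big)d=\tilde r .\tag{9}$$

Here $\|\tilde r\|=O(\|r\|)$, the matrix $D_0\succeq2\mu I$ is diagonal, and
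$$h_0=\frac{h_1(a^7+h_2)}{a^7+h_1+h_2}\le a^7+\min\{h_1,h_2\}\le a^7(1+\mu).$$
The last step holds because one of $t-g$ and $a^{-4}-t$ is at least $a^{-4}/4$.

Suppose that $d=(d^x,d^p)$ satisfies (9) with $\|d\|=1$ and $\|\tilde r\|\le a^7$. Put $\Sigma:=1+\lambda+\mu$. By (8), the rows of (9) read

$$E_id^x_i-a^{-6}d^p_i=O(\Sigma a^2),\tag{10}$$

$$E'_id^p_i+\lambda a^4\big((f'(x)d^x)_i+O(a^2)\big)=O(\Sigma a^7),\tag{11}$$

with $E_i,E'_i\ge\Sigma$. By (11), $d^p=O(a^4)$, so $\|d^x\|=1$.

Lemma 3.4(i) gives an index $i$ with $d^x_i(f'(x)d^x)_i\ge c$. Changing the sign of $d$ if necessary, we have $(f'(x)d^x)_i\ge c$ and $d_i^x\ge c'$, where $c'>0$ is moderate and independent of $a$. For small $a$, (10) yields $d^p_i\ge a^6c'/2$. The left side of (11) is then at least $\Sigma a^6c'/2$, which is impossible for small $a$.

Thus $\|d\|\le a^{-7}\|\tilde r\|$ in (9). The first row then bounds $d_t$. So $(M_1+\mu\nabla^2\phi)^{-1}$ has a uniform moderate bound.

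We pass to the cone, where $\Phi(\tau,\tau u)=\phi(u)-\nu\log\tau$. Put
$$\mu:=\tau^{-2},\qquad k:=(\nabla^2\phi)^{-1}\nabla\phi,\qquad b:=u+k .$$
Differentiating twice and completing the square shows that the quadratic form of $H$ at $(d_\tau,d_u)$ is
$$\mu\,(d_u-bd_\tau)^T\nabla^2\phi\,(d_u-bd_\tau)+c_0d_\tau^2,\qquad c_0:=\mu(\nu-k^T\nabla^2\phi\,k).$$
Since $H\succ0$, we have $c_0\ge0$. Together with $\nabla^2\phi\succeq(a^8/4)I$, this gives moderate bounds on $k$ and $b$.

The system $(M+H)(d_\tau,d_u)=(r_\tau,r_u)$ is equivalent to
$$(M_1+\mu\nabla^2\phi)(d_u-bd_\tau)=r_u-M_1b\,d_\tau,$$
$$(W_0+c_0)d_\tau=r_\tau+b^T(r_u-M_1d_u).$$
Hence both $\|d_u\|$ and $W_0|d_\tau|$ are at most $A_1(\|r\|+|d_\tau|)$, where $A_1$ is moderate and independent of $W_0$. Any $W_0\ge2A_1$ gives (i).

(ii) The solution is not zero, since $(1,0,0)\in K$ has negative inner product with $q$. Write it as $\tau(1,u)$ with $\tau>0$. Complementarity gives
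$$\tau=\frac{W_0-t}{W_0+u^TM_1u},$$
which lies in $[1/2,2]$ for a sufficiently large moderate $W_0$.

Put $\lambda:=a^7t+1/\tau\in[1/4,3]$. By dual feasibility and complementarity, $u$ minimizes $\lambda t'+(M_0z)^Tz'$ over $(t',z')\in\mathcal C$. So $t=g(z)$, and $z$ satisfies the first-order conditions on the cube for the vector $M_0z+\lambda\nabla g(z)$.

By (8), the $p$-part of this vector is $(1+\lambda)p+\lambda a^4(f(x)+O(a^2))$. Thus $p$ lies in the interior of its cube, and this part vanishes. Substituting for $p$, the $x$-part becomes
$$\frac{\lambda}{1+\lambda}\,a^{-2}\,(f(x)+e),\qquad e=O(a^2).$$
Therefore $(x_i-x_i^\natural)(f_i(x)+e_i)\le0$ for all $i$. By Lemma 3.4,
$$c\|x-x^\natural\|\le\|e\|+\|f(x^\natural)\|\le2c\varepsilon_1$$
for small $a$.

Each requirement on $a$ above is a moderate upper bound. We fix $a$ first and $W_0$ afterwards. ∎

## 4 Main results

An instance consists of rational data $\mathcal A,w^0,M,q,\beta$ and $\varepsilon>0$, all written in binary.

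**Assumption 4.1** (i) *$\mathcal A$ is injective and $\mathcal A(w^0)\succ0$.*

(ii) *$M$ is $P(\beta)$ with respect to $\mathcal A$.*

**Theorem 4.2** *Under the promise that Assumption 4.1 holds, finding a point within distance $\varepsilon$ of the solution of (LCP) is PromiseUEOPL-complete.*

*Proof.* For hardness, apply Lemma 3.5. A sufficiently small moderate $\varepsilon$ determines $x$ to within $\varepsilon_1$, because $\tau\ge1/2$. This gives a point within $3\varepsilon_1$ of $x^\natural$, and Lemma 3.4(ii) solves (LINE).

For membership, we trace a trajectory and give its points unique names. In the rest of the proof, moderate constants and $O(\cdot)$ refer to the length of the given instance.

Choose a moderate $\mu$ that makes the last term in Lemma 2.2(ii) at most $\varepsilon/2$. For $0\le t\le1$ let $w(t)$ be the zero of
$$G^t(w):=G_\mu(w)+q-(1-t)(G_\mu(w^0)+q).$$
By Lemma 2.2(i), $w(t)$ and its speed have moderate bounds. The same then holds for $\nabla\Phi(w(t))$ and, by (1) with $w'=w^0$, for $\mathcal A(w(t))^{-1}$. So a tube of moderate radius around the trajectory lies in $\operatorname{int}K$, and the first two derivatives of $G^t$ have moderate bounds there.

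Let $\vartheta$ be a sufficiently small moderate power of $1/4$. For each integer $0\le i\le\vartheta^{-2}+n$, put $t_i:=\min\{1,i\vartheta^2\}$. Let grid $i$ be the standard grid of cubes of side $\vartheta$, shifted by $i\vartheta/(n+1)$ in every coordinate. The *depth* of a point in a cell is its distance from the boundary of that cell.

Given a cell of grid $i$, take one Newton step for $G^{t_i}$ from its center, and call the result $y$. The pair consisting of $i$ and the cell is a *node* if

- the center and $y$ lie in $\operatorname{int}K$,
- $\|G^{t_i}(y)\|\le\vartheta^{3/2}$, and
- $y$ lies in the cell at depth at least $\vartheta/(4n+4)$.

This can be tested exactly in polynomial time.

For a node, Lemma 2.2(i) gives $y=w(t_i)+O(\vartheta^{3/2})$. So its cell contains $w(t_i)$, and there is at most one node for each $i$. Conversely, if $w(t_i)$ has depth at least $\vartheta/(3n+3)$ in its cell, the Newton step has error $O(\vartheta^2)$, and the cell gives a node.

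Among any $n+1$ consecutive grids, a given point has depth at least $\vartheta/(2n+2)$ in one of them, since each coordinate rules out at most one grid. Over these indices $w(t_i)$ moves by only $O(\vartheta^2)$. Hence any $n+1$ consecutive indices contain a node.

Given a node with Newton point $y$, the cell of the next node contains $y$, because the two Newton points differ by $O(\vartheta^{3/2})$. So the next node is found by at most $n+1$ tests. The first node is found in the same way from $w^0=w(0)$.

Taking the index, less that of the first node, as the potential, we obtain an instance of (LINE). Its last node has $t_i=1$. By Lemma 2.2(ii), the Newton point of that node is within $\varepsilon$ of $w^*$. ∎

**Corollary 4.3** *Suppose that an algorithm finds a point within $\varepsilon$ of the solution of every uniquely solvable $P_*(\kappa)$ LCP over a spectrahedral cone, in time polynomial in the input length, $\log(1/\varepsilon)$ and $\log(1+\kappa)$. Then every problem in PromiseUEOPL has a polynomial algorithm. In particular, there is no such algorithm under the cryptographic assumptions stated in Section 2.*

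*Proof.* By Lemma 2.2, the instances of Theorem 4.2 are uniquely solvable and are $P_*(\kappa)$ with $\log(1+\kappa)$ polynomial in their length. ∎

In the last statement, $P_*(\kappa)$ has its usual meaning for functions [16]: for any two points, $(1+4\kappa)$ times the sum of the positive products $\Delta x_i\Delta f_i$, plus the sum of the negative ones, is nonnegative.

**Corollary 4.4** *Let $f$ be a polynomial map of degree at most three, given by its rational coefficients. It is PromiseUEOPL-hard to approximate, to an accuracy given in binary, a point $x^*\in[-1,1]^N$ with*
$$f(x^*)^T(x-x^*)\ge0\qquad\text{for all }x\in[-1,1]^N .$$
*This holds even under the promise that $x^*$ is unique and that $f$ is a $P_*(2^{-N})$ function on the cube.*

*Proof.* Take $f$ from Lemma 3.4. A solution exists by Brouwer's theorem. Part (i) of the lemma gives uniqueness, the $P_*(2^{-N})$ property, and $\|x^*-x^\natural\|\le\|f(x^\natural)\|/c\le\varepsilon_1$. Now apply part (ii). ∎

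## 5 Concluding remarks

The classes $P$, $P_*$ and $P_0$ extend to spectrahedral cones, and the class $P$ keeps its unique solutions and its unique central trajectories. These properties do not yield a polynomial algorithm, unless all of PromiseUEOPL has one. With the same proviso, a polynomial algorithm for the classical $P$ LCP must use more about the orthant than the self-concordance of its barrier and a uniform bound on its inverse Newton matrices.

Two questions remain. The first is whether Theorem 4.2 holds for polyhedral or for symmetric cones; our construction stores the instance in the curvature of the cone, and so applies to neither. The second is whether Corollary 4.4 holds for quadratic maps.
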